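# LOCAL MINIMIZERS OF THE $p$-THRESHOLDING FUNCTIONAL: FAST ALGORITHMS FOR MATRICES WITH SHORT COLUMNS, AND HARDNESS BEYOND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $p$-thresholding iteration of Voronin and Chartrand can converge slowly to a point that is not a local minimizer of its nonconvex functional. We show that a strict local minimizer can be computed to accuracy $\beta$ at a cost polynomial in $\log(1/\beta)$, without a restricted isometry or restricted eigenvalue hypothesis. We assume that the squared column norms of the matrix are at most $\mu<\rho_*$, where $\rho_*=(1-p)/(2-p)$ for $0\le p<1$ and $\rho_*=(3-p)/(6-3p)$ for $p<0$. Costs are counted in real arithmetic. They are polynomial in the dimensions, in the ratio of the data norm to the threshold, in $1/(\rho_*-\mu)$, and, for $p\le0$, in the logarithm of a sparse condition number.

For $0<p<1$ and $\|A\|\le1$, two extra moves make the original iteration converge linearly. For every $p<1$, a second algorithm uses a number of matrix-vector products bounded independently of the accuracy and the dimensions. For rational $p$, the problem is NP-hard once the squared column norms may exceed $(1-p)/(2-p)$.

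***Index Terms***— inverse problems, sparsity, thresholding, local minimizers, computational complexity

## 1. INTRODUCTION

Sparse solutions of a linear inverse problem $Ax\approx b$, with $A\in\mathbb R^{m\times N}$, are usually sought by adding a penalty to the least squares misfit. The $\ell_1$ penalty gives a convex problem, but nonconvex penalties often reconstruct better. Voronin and Chartrand [1] derive such a penalty from the function
$$R_{\tau,p}(z)=\operatorname{sgn}(z)\max\{0,\,|z|-\tau|z|^{p-1}\},\qquad p<1,$$
and study the iteration
$$x^{n+1}=R_{\tau,p}\big(x^n+A^T(b-Ax^n)\big).\tag{1}$$
They state that (1) converges to a local minimizer when $p>0$ and $\|A\|<1$. They report that $p<0$ often works best, and leave the design of an accelerated method open.

The convergence statement fails in general (Example 2.5). Later guarantees stop at stationary points, cost a power of $1/\beta$, or assume that the sparse submatrices of $A$ are well conditioned. This leaves open whether a local minimizer can be found efficiently at all.

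In this paper we show that the answer is governed by the column norms of $A$. Let $\lambda=\tau^{1/(2-p)}$ be the threshold, let $\mu>0$ bound the squared column norms, and put
$$\rho=\frac{1-p}{2-p},\qquad \rho_*=\min\Big\{\rho,\ \frac{3-p}{6-3p}\Big\}.$$
Thus $\rho_*=\rho$ for $p\ge0$. Our results are the following.

* If $0<p<1$, $\|A\|\le1$ and $\mu<\rho$, two extra moves make (1) converge linearly to a strict local minimizer. The constants are polynomial in $\|b\|/\lambda$ and $1/(\rho-\mu)$ (Theorem 3.2).
* If $p<1$ and $\mu<\rho_*$, a strict local minimizer can be found to any accuracy with $O\big(1+\mu\|b\|^2\lambda^{-2}(\rho_*-\mu)^{-3}\big)$ products with $A$ and $A^T$. The remaining work is polynomial in this number, $m$, $N$, and the logarithms of the other parameters, which for $p\le0$ include a sparse condition number (Theorem 3.4).
* If $p$ is rational and $\mu>\rho$, approximating a local minimizer is NP-hard, even when $\|b\|^2/\lambda^2=O(N)$ (Theorem 4.1).

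The column condition is mild in compressive sensing. A large Gaussian matrix with $m\le N$, scaled to norm one, has squared column norms close to $m/(\sqrt m+\sqrt N)^2\le1/4$. This is below $\rho_*$ for every $p<2/3$, which covers the Gaussian experiments of [1]. Our theorems also allow repeated or nearly parallel columns.

We count exact real arithmetic operations, comparisons, square roots, and evaluations of the penalty and its first three derivatives. Constants $c,C$, and those in $O(\cdot)$, depend only on the penalty. Sec. 2 describes the local minimizers, Sec. 3 gives the algorithms, and Sec. 4 proves the hardness result.

## 2. THRESHOLDING FUNCTIONS AND LOCAL MINIMIZERS

Dividing $x$, $b$ and $\beta$ by $\lambda$ reduces everything to $\tau=1$, which we assume from now on. The function $R=R_{1,p}$ is the proximal map of an even function $g$ with $g(0)=0$ and $g'(R(z))=z-R(z)$ for $z>1$ [1, 2]. Write
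$$F(x)=\tfrac12\|Ax-b\|^2+\sum_i g(x_i),\qquad \xi(x)=A^T(b-Ax),\qquad P(x)=R(x+\xi(x)).$$
Then $F$ is half the functional of [1], and (1) is $x^{n+1}=P(x^n)$.

**Lemma 2.1.** *On $(0,\infty)$, $g'$ decreases from $1$ to $0$ and satisfies $g'(t)\ge(1+t)^{p-1}$. Also, $g''$ increases from $-\rho$ to $0$, and $0<g'''\le M:=2-p$. Define $a\ge0$ by $g''(a+)=-\rho_*$, so that $a=0$ when $p\ge0$. Then $g'''$ is strictly decreasing on $(a,\infty)$.*

*Proof.* Put $q=1-p$, $t=z-z^{-q}$ with $z>1$, and $w=qz^{-q-1}$. Since $dt/dz=1+w$,
$$g'(t)=z^{-q},\qquad g''(t)=-\frac{w}{1+w},\qquad g'''(t)=\frac{(q+1)w}{z(1+w)^3}.$$
These formulas and $z\le1+t$ give the first claims. The last follows from
$$z\frac{d}{dz}\log g'''=3(q+1)|g''|-(q+2),$$
which is negative when $|g''|<(3-p)/(6-3p)$. □

For $0<p<1$, subadditivity of $g$ and the bound $g(t)\ge((1+|t|)^p-1)/p$ give
$$F(x)\le F(0)+1\quad\Longrightarrow\quad\|x\|\le X_0:=(2+\|b\|^2)^{1/p}.\tag{2}$$

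Let $x$ have support $S$. We write $\nabla_SF(x)$ for the gradient in the coordinates of $S$, and
$$H(x)=A_S^TA_S+\operatorname{diag}\big(g''(|x_i|)\big)_{i\in S}$$
for the corresponding Hessian. The point $x$ is fixed by $P$ exactly when $\nabla_SF(x)=0$ and $|\xi_i(x)|\le1$ off $S$. It is a strict local minimizer if
$$\nabla_SF(x)=0,\qquad H(x)\succ0,\qquad |\xi_i(x)|<1\ \text{ for } i\notin S.\tag{3}$$

Call a function *admissible on $[a,\infty)$* if it is continuous, strictly increasing and concave there, and is $C^3$ with strictly decreasing third derivative on $(a,\infty)$. Our $g$ is admissible on $[a,\infty)$. So is $t^p$ on $[0,\infty)$, for $0<p<1$. The next lemma is the basis of both algorithms. It applies to $F$ on a fixed support and sign pattern, once the signs are absorbed into the columns.

**Lemma 2.2.** *Let $g$ be admissible on $[a,\infty)$. Let $f(x)$ be a quadratic polynomial plus $\sum_ig(x_i)$, on $O=(a,\infty)^s$.*

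*(i) The set $\{x\in O:\nabla^2f(x)\succeq0\}$ is convex, and $f$ is convex on it.*

*(ii) Let $x\in O$ and $v\ne0$. Orient $v$ so that $\sum_ig'''(x_i)v_i^3\le0$. Then for every $t>0$ with $x+tv\in O$,*
$$f(x+tv)<f(x)+t\langle\nabla f(x),v\rangle+\tfrac12t^2\,v^T\nabla^2f(x)v .$$

*Proof.* Since $g''$ is concave, $x\mapsto v^T\nabla^2f(x)v$ is concave for every $v$. This gives (i). For (ii), let $\phi(t)=f(x+tv)$. Then $\phi''$ is strictly concave and $\phi'''(0)\le0$, so $\phi''(t)<\phi''(0)$ for $t>0$. Now integrate twice. □

So in one of the two directions along any line, $f$ stays below its second-order Taylor polynomial all the way to the boundary. From a saddle point we can therefore descend in a straight line until a coordinate reaches $a$.

**Theorem 2.3.** *Suppose that $0\le p<1$, or that $p<0$ and $\mu<\rho_*$. Then every local minimizer of $F$ has $H(x)\succ0$, and no two local minimizers have the same sign pattern.*

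*Proof.* A local minimizer has $H(x)\succeq0$. If $p<0$, the diagonal of $H(x)$ gives $|g''(|x_i|)|\le\mu<\rho_*$ on the support. So $|x_i|>a$ on the support in both cases.

A null vector of $H(x)$ would be a direction of strict descent, by Lemma 2.2(ii). Hence $H(x)\succ0$. Two local minimizers with the same signs would both minimize $F$ on the convex set of Lemma 2.2(i). Then $F$ would be constant on the segment between them, contradicting $H(x)\succ0$. □

We also record a standard fact.

**Lemma 2.4.** *Suppose that $\nabla^2f\succeq\nu I$ on the closed ball of radius $r$ about $x$, and that $\|\nabla f(x)\|<\nu r/2$. Then $f$ has a critical point $x^*$ in the ball with*
$$\|x^*-x\|\le\|\nabla f(x)\|/\nu,\qquad 0\le f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\nu).$$

*Proof.* On the boundary sphere $f>f(x)$, so the minimum over the ball is interior. The bounds follow from strong convexity. □

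**Example 2.5.** Let $m=N=1$ and $A=\sqrt\mu$, with $0<\mu<\rho$. Choose $t_0>0$ with $g''(t_0)=-\mu$, and $b$ with $Ab=\mu t_0+g'(t_0)$. On $(0,\infty)$, $F'$ is strictly convex with a double zero at $t_0$. Thus $F$ is strictly increasing there, and $t_0$ is not a local minimizer.

The map $P$ is nondecreasing and fixes $t_0$. For $t>t_0$ the difference $t-P(t)$ is positive, and near $t_0$ it has order $(t-t_0)^2$. So from every $x^0>t_0$, iteration (1) converges to $t_0$, with error of order $1/n$. Proposition 3.1 and Theorem 3.4 of [1] therefore do not hold as stated.

## 3. THE ALGORITHMS

Throughout this section $\mu<\rho_*$. Under this condition, bringing a coordinate into the support can be made to lower $F$ by a fixed amount.

**Lemma 3.1.** *There are $t_*>a$, $\Gamma\ge c(\rho_*-\mu)^3/\mu$ and $\theta\ge c(\rho_*-\mu)^3$, depending only on $p$ and $\mu$, with the following property. Let $|x_i|\le a$. Let $\psi(t)$ be the value of $F$ when $x_i$ is given magnitude $t$ and keeps its sign, or takes the sign of $\xi_i(x)$ if $x_i=0$.*

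*If $\psi'(|x_i|+)\le\theta$, then changing the magnitude to $t_*$ lowers $F$ by at least $\Gamma$. Otherwise, setting $x_i=0$ does not raise $F$.*

We call the first move a *jump*. For $x_i=0$, its condition reads $|\xi_i(x)|\ge1-\theta$.

*Proof.* Interpret $g'(0)$ as $1$, and put
$$\Psi(u)=g(a)+g'(a)u-g(a+u)-\mu u^2/2.$$
Since $\Psi(u)\ge(\rho_*-\mu)u^2/2-Mu^3/6$, the choice $u=2(\rho_*-\mu)/M$ gives $\Psi(u)\ge\frac23(\rho_*-\mu)^3/M^2$. When $\mu$ is below a small constant, take $u=g'(a)/(2\mu)$ instead. Because $g(t)=o(t)$, this gives $\Psi(u)\ge g'(a)^2/(8\mu)$. In either case set $t_*=a+u$, $\Gamma=\Psi(u)/2$ and $\theta=\Gamma/t_*$. These satisfy the stated bounds, and $\theta\le1/2$.

We have $\psi''\le\mu+g''$, which is negative on $(0,a]$. If $\psi'(|x_i|+)\le\theta$, then $\psi'\le\theta$ on $[|x_i|,a]$, and so
$$\psi(t_*)\le\psi(a)+\theta u-\Psi(u)\le\psi(|x_i|)+\theta t_*-2\Gamma=\psi(|x_i|)-\Gamma .$$
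Otherwise $\psi$ is increasing on $[0,|x_i|]$. □

We set
$$K=1+\lfloor\|b\|^2/\Gamma\rfloor=O\Big(1+\frac{\mu\|b\|^2}{(\rho_*-\mu)^3}\Big).$$

### 3.1. Repairing the thresholding iteration

Let $0<p<1$, so that $a=0$ and $\rho_*=\rho<1/2$. Define
$$\eta=\min\{1,\Gamma/2\},\qquad\kappa=\frac{\eta}{8X_0^2},\qquad r=\frac{\min\{\kappa,\rho-\mu,\theta\}}4,\qquad\delta=\frac{\kappa r}{16}.$$

**Algorithm 1: $p$-thresholding with jumps and slides**

```
x = 0
loop
    if x_i = 0 and |ξ_i(x)| ≥ 1 − θ for some i then
        jump one such coordinate
    else
        x' = x;  x = P(x')
        if ||x − x'|| ≤ δ and supp x = supp x' then
            if H(x) ⪰ κI then return x
            take a unit v with v^T H(x) v < κ, oriented as in Lemma 2.2
            slide x along v until a coordinate vanishes
```

**Theorem 3.2.** *Let $0<p<1$, $\|A\|\le1$ and $\mu<\rho$. Algorithm 1 stops after at most $2K+2\|b\|^2/\delta^2$ passes. Started from its output, iteration (1) converges to a point $x^*$ satisfying (3), with*
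$$H(x^*)\succeq\tfrac\kappa2I,\qquad\|x^n-x^*\|\le(1+\kappa/4)^{-n/2}.$$
*In particular, for $0<\beta\le1$, accuracy $\beta$ takes at most*
$$C\Big(\frac{2+\|b\|}{\rho-\mu}\Big)^{C}\log\frac2\beta$$
*steps in total. At most $K$ of them test a Hessian, of order at most $K$.*

*Proof.* The point $P(x)$ minimizes $u\mapsto F(u)+\frac12\|u-x\|^2-\frac12\|A(u-x)\|^2$. This function is $(1-\rho)$-strongly convex, majorizes $F$, and equals $F$ at $x$. With $S=\operatorname{supp}P(x)$, it follows that
$$F(P(x))\le F(x)-\tfrac14\|P(x)-x\|^2,\qquad\|\nabla_SF(P(x))\|\le\|P(x)-x\|.\tag{4}$$

Consider a slide from a point with $F(x)\le F(0)$. By (4) and Lemma 2.2(ii), $F$ rises by at most $\delta t+\kappa t^2/2$ along it, which is at most $\eta$ for $t\le3X_0$. By (2), the slide must reach the boundary before $t=3X_0$. So it removes a coordinate at a cost of at most $\Gamma/2$.

Thresholding steps never enlarge the support, because they are taken only when $|\xi_i|<1$ off it. Hence there are never more slides than jumps. By induction, $F\le F(0)-J\Gamma/2$ after $J$ jumps. Since $F\ge0$, there are fewer than $K$ jumps, and so fewer than $K$ passes that shrink the support. Thresholding lowers $F$ by at most $F(0)$ in total, so by (4) at most $2\|b\|^2/\delta^2$ steps are longer than $\delta$. This proves the bound on the number of passes.

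Let $x$ be the output and $S$ its support. The diagonal of $H(x)$ shows that $|x_i|\ge(\rho-\mu)/2$ on $S$. Let $\mathcal B$ be the ball of radius $r$ about $x$ among vectors supported in $S$. On $\mathcal B$ the signs are constant, $H\succeq\frac\kappa2I$, and $|\xi_i|\le1-\theta+\delta+r<1$ off $S$. Lemma 2.4 gives $x^*\in\mathcal B$ satisfying (3), with $\|x^*-x\|\le r/8$ and $F(x)-F(x^*)\le\delta^2/\kappa$.

By strong convexity, every $u\in\mathcal B$ with $F(u)\le F(x)$ lies within $r/8$ of $x^*$. The map $P$ is $2$-Lipschitz and fixes $x^*$, and $P(u)$ is supported in $S$. So $P(u)\in\mathcal B$, and the iterates of (1) remain in $\mathcal B$. There, strong convexity and (4) give
$$F(x^{n+1})-F(x^*)\le\frac{\|\nabla_SF(x^{n+1})\|^2}{\kappa}\le\frac4\kappa\big(F(x^n)-F(x^{n+1})\big).$$
The gap in $F$ thus shrinks by the factor $(1+\kappa/4)^{-1}$ at each step. Strong convexity turns this into the bound on $\|x^n-x^*\|$. Finally, $K$, $1/\kappa$ and $1/\delta$ are polynomial in $(2+\|b\|)/(\rho-\mu)$. □

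The conditioning of the final support is a conclusion here, since $A_S^TA_S\succeq H(x^*)\succeq\frac\kappa2I$.

### 3.2. A fixed number of matrix-vector products

The bound (2) is unavailable for $p<0$, and the exponent in Theorem 3.2 grows as $p\downarrow0$. We avoid both problems by treating each sign pattern with convex optimization.

The convex set of Lemma 2.2(i) may contain no local minimizer, or only one with too large a value. We therefore add a proximal term and bisect on its weight. Either the weight can be brought to zero, or we find a nearly degenerate critical point from which to slide.

**Proposition 3.3.** *Let $g$ be admissible on $[0,\infty)$, with $g(0)=0$. Let $B$ have $s$ columns of norm at most $1$, and let $f(x)=\frac12\|Bx-b\|^2+\sum_ig(x_i)$ for $x\ge0$. Suppose that $y>0$, that $X\ge1$, and that $f(x)\le f(y)+1$ implies $\|x\|\le X$. Let $\eta,\beta\in(0,1]$, and put*
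$$\ell=\log(2+s+X+\|b\|+1/\eta+1/\beta).$$
*Given $B^TB$, $B^Tb$ and $\|b\|$, we can find in $O(s^5\ell^2)$ operations a point $x\ge0$ with $f(x)\le f(y)+\eta$ such that one of the following holds.*

*(a) Some coordinate of $x$ is zero.*

*(b) $x>0$, and $x$ is within $\beta$ of a point $x^*>0$ with $\nabla f(x^*)=0$, $\nabla^2f(x^*)\succ0$ and $f(x^*)\le f(x)$.*

*Proof.* **Parameters.** Put $\kappa=\eta/(24(sX^2+\|b\|))$. At a point of norm at most $X$, zeroing a coordinate smaller than $2\kappa$ raises $f$ by at most $\eta/2$. So we may assume that every $y_i\ge2\kappa$.

The concave function $g''$ is nondecreasing, since otherwise $g'$ would eventually be negative. For $0<t\le1$, concavity then gives $g'(t)\le g(1)/t$ and $|g''(t)|\le4g(1)/t^2$. It also gives $0\le g'''\le32g(1)/t^3$ on $[t,\infty)$. Let
$$\Omega=\{x:\ \min_ix_i\ge\kappa/4,\ \|x\|\le X+1\}.$$
On $\Omega$, a number $\Lambda=Cs(X+\|b\|)/\kappa^3\ge1$ bounds $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$. Set
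$$r=\frac{\kappa}{4\Lambda},\qquad h=\frac{\kappa r}{8X},\qquad n_0=\Big\lceil\frac{4\Lambda}{rh}\Big\rceil,\qquad\delta=\min\Big\{h,\ \frac{\eta}{2(n_0+1)},\ \frac{\kappa\beta}4\Big\}.$$
All these parameters have logarithms of size $O(\ell)$.

For $0\le n\le n_0$, let
$$f_n(x)=f(x)+\tfrac12nh\|x-y\|^2 .$$
Say that $x$ has *margin $t$ for $f_n$* if $\min_ix_i\ge t$ and $\nabla^2f_n(x)\succeq tI$. A move of length at most $r$ in $\Omega$ costs at most $\kappa/4$ of margin.

**The test.** By Lemma 2.2(i), the set $\mathcal C_n=\{x\in\Omega:\nabla^2f_n(x)\succeq0\}$ is convex, and $f_n$ is convex on it. A point of $\Omega\setminus\mathcal C_n$ can be separated from $\mathcal C_n$ in $O(s^3)$ operations. To do so, find $v$ with $v^T\nabla^2f_n(x)v<0$ by symmetric elimination, and linearize this concave function of $x$.

Run the ellipsoid method [15] for $f_n$ on $\mathcal C_n$, starting from the ball of radius $X+1$. Put $\Lambda'=\Lambda+n_0h$, $r_1=\delta/\Lambda'$ and $r_0=\kappa r_1/(2\Lambda')$. Stop when the volume is less than that of a ball of radius $r_0$, which takes $O(s^2\ell)$ steps. Let $x_n$ be the best center found in $\mathcal C_n$. Say that $n$ *passes* if $x_n$ exists, has margin $\kappa$, and satisfies
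$$\|\nabla f_n(x_n)\|\le\delta,\qquad f_n(x_n)\le f(y)+(n_0+1-n)\delta.\tag{5}$$
In that case $f(x_n)\le f_n(x_n)\le f(y)+\eta/2$, and so $\|x_n\|\le X$.

*Claim.* If $f_n$ has a critical point $x^*$ with margin $3\kappa/2$ and $f_n(x^*)\le f(y)+(n_0-n)\delta$, then $n$ passes.

To see this, note that the ball of radius $r$ about $x^*$ lies in $\mathcal C_n$, and that all its points have margin $\kappa$. Some point within $r_0$ of $x^*$ has been cut off. This can only have been done by a gradient cut at a center in $\mathcal C_n$, so
$$f_n(x_n)\le f_n(x^*)+\Lambda'r_0^2/2.$$
By convexity, points of $\mathcal C_n$ at distance at least $r_1$ from $x^*$ have values at least $f_n(x^*)+\kappa r_1^2/2$, which is larger. Hence $\|x_n-x^*\|<r_1\le r$. This gives the margin and (5), and proves the claim.

**Bisection.** On the ball of radius $r$ about $y$ we have $\nabla^2f_{n_0}\succeq(3\Lambda/r)I$, while $\|\nabla f_{n_0}(y)\|\le\Lambda$. Lemma 2.4 and the claim show that $n_0$ passes.

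If $0$ passes, apply Lemma 2.4 at $x_0$ with $\nu=3\kappa/4$. This gives (b). Otherwise, $O(\ell)$ tests find an $n$ that passes while $n-1$ does not.

Suppose that $x_n$ had margin $2\kappa$ for $f_n$. Then the ball of radius $r$ about $x_n$ would have margin $3\kappa/2$ for $f_{n-1}$, and
$$\|\nabla f_{n-1}(x_n)\|\le\delta+2Xh\le3\kappa r/8.$$
Lemma 2.4 would give a critical point of $f_{n-1}$ in that ball, with value at most $f_{n-1}(x_n)\le f_n(x_n)$. By the claim, $n-1$ would pass. So $x_n$ does not have margin $2\kappa$.

If some coordinate of $x_n$ is below $2\kappa$, we zero it and obtain (a). Otherwise we find a unit vector $v$ with $v^T\nabla^2f_n(x_n)v<2\kappa$, and orient it as in Lemma 2.2(ii). For $t\le3X$, as long as the line stays in the orthant,
$$f(x_n+tv)\le f_n(x_n+tv)\le f_n(x_n)+\delta t+\kappa t^2\le f(y)+\eta .$$
At $t=3X$ the norm would exceed $X$. So the line reaches the boundary earlier, and we obtain (a). □

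For $p\le0$, let $\sigma$ be the smallest singular value of any set of at most $K$ linearly independent columns of $A$. For rational $A$, $\log(1/\sigma)$ is polynomially bounded in the length of the input. For $p>0$, put $\sigma=1$.

Suppose that $F(x)\le F(0)$, and that the nonzero entries of $x$ all exceed $a$ in magnitude. The following *orthant step* lets these magnitudes vary in $[a,\infty)$, keeping the signs and the other coordinates fixed. Let $S$ be the support of $x$.

* If $A_Sv=0$ for some $v\ne0$, orient $v$ so that $\langle\nabla_SF,v\rangle\le0$. Some magnitude then decreases along $v$, since $g'>0$. Move until a magnitude equals $a$. As $F$ is concave along $v$, it does not rise. This counts as outcome (a).
* Otherwise, absorb the signs into the columns and apply Proposition 3.3 to $t\mapsto g(a+t)-g(a)$. Use $\eta=\min\{1,\Gamma/4\}$ and accuracy $\min\{\beta,\theta/(2K)\}$. For $p>0$, take $X=X_0$. For $p\le0$, take $X=1+(2\|b\|+2)\big(\operatorname{tr}(A_S^TA_S)^{-1}\big)^{1/2}$, which is valid because $F(x)\le F(0)+1$ implies $\|Ax\|\le2\|b\|+2$.

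**Algorithm 2: Local minimization with stored columns**

```
x = 0
while x_i = 0 and |ξ_i(x)| ≥ 1 − θ for some i do
    jump one such coordinate and store its column
    repeat
        take an orthant step
        if the outcome is (a) then
            jump or remove each coordinate of magnitude a, by Lemma 3.1
            (if a = 0, these coordinates are simply removed)
    until the outcome is (b) or x = 0
return x
```

**Theorem 3.4.** *Let $p<1$ and $\mu<\rho_*$. Algorithm 2 returns a point within $\beta$ of a strict local minimizer $x^*$ of $F$. The point $x^*$ satisfies (3), is a fixed point of (1), and has fewer than $K$ nonzero entries. The algorithm uses at most $K$ products with $A^T$, at most $K$ columns of $A$, and*
$$O\big(K(N+mK)+K^6L^2\big)$$
*other operations, where*
$$L=\log\Big(2+K+\|b\|+\frac1\beta+\frac1{\rho_*-\mu}+\frac1\sigma\Big).$$

*Proof.* Every orthant step is preceded by a jump or a removal, and every removal takes out a coordinate that entered by a jump. So after $J$ jumps there have been at most $2J$ orthant steps. Each of these raises $F$ by at most $\Gamma/4$, and removals do not raise it. Therefore
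$$0\le F(x)\le F(0)-J\Gamma/2$$
throughout. It follows that $J<K$ and that the support always has fewer than $K$ elements.

Only the outer test needs a product with $A^T$. The inner loop uses the Gram matrix of the stored columns. It takes fewer than $2K$ orthant steps, each costing $O(K^5L^2)$.

At termination, $|\xi_i(x)|<1-\theta$ off the support $S$. If $x=0$, then (3) holds at $x$. Otherwise the last outcome was (b). So there is a point $x^*$ with support $S$, $\nabla_SF(x^*)=0$ and $H(x^*)\succ0$, within $\min\{\beta,\theta/(2K)\}$ of $x$. For $i\notin S$,
$$|\xi_i(x^*)|\le1-\theta+\sqrt K\,\|x^*-x\|<1 .$$
Thus (3) holds at $x^*$. □

The same proof finds a strict local minimizer for the penalties $\log(1+|t|)$ and $1-e^{-|t|}$. For these, $a=0$ and $\rho_*=1$, and $\sigma$ is defined as for $p\le0$.

For the classical $\ell_p$ penalty, the origin is always a local minimizer. The meaningful task is then to reach a local minimizer that is as good as a given point. Here the cost is polynomial in the logarithms of all numerical parameters, and scaling removes any condition on the columns.

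**Corollary 3.5.** *Let $0<p<1$ and $E(x)=\frac12\|Ax-b\|^2+\sum_i|x_i|^p$, scaled so that the columns of $A$ have norm at most $1$. Given $x^0$ and $\eta,\beta\in(0,1]$, we can find a point within $\beta$ of a strict local minimizer $x^*$ with $E(x^*)\le E(x^0)+\eta$. This takes*
$$O\Big(mN^2+N^6\log^2\big(2+N+\|b\|+E(x^0)+1/\eta+1/\beta\big)\Big)$$
*operations.*

*Proof.* Apply Proposition 3.3 to the current support and signs, with tolerance $\eta/N$ and $X=(E(x^0)+2)^{1/p}$. Repeat until the outcome is (b) or the support is empty. This takes at most $N$ calls. The penalty has infinite slope at zero, so the resulting $x^*$ is a strict local minimizer in all of $\mathbb R^N$. □

## 4. HARDNESS RESULTS

We now show that the picture changes as soon as the squared column norms may exceed $\rho$.

**Theorem 4.1.** *Fix a rational $p<1$ and any $\gamma>0$. There is $c_0>0$ such that it is NP-hard to find a point within $c_0N^{-5}$ of a local minimizer of $F$. This holds for rational $A$ and $b$ with $\|A\|<1$, squared column norms at most $\rho+\gamma$, and $\|b\|^2\le2N/\rho$.*

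*Proof.* We reduce from the independent set problem. Take a graph with $N$ vertices and adjacency matrix $G$, and an integer $2\le k\le N$. Put
$$W=(k-\tfrac12)(I+2G)-\mathbf 1\mathbf 1^T,\qquad\varepsilon=\varepsilon_0N^{-5},$$
where $\varepsilon_0$ is a small positive rational depending on $p$ and $\gamma$. The absolute row sums of $W$, and hence its norm, are at most $2N^2$.

The matrix $\rho I+\varepsilon W$ is diagonally dominant. It is therefore a nonnegative rational combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. A positive rational $u/v=uv/v^2$ is a sum of $O(\log(2uv))$ rational squares, read off from the binary expansion of $uv$. So we can construct in polynomial time a rational $A$ with $A^TA=\rho I+\varepsilon W$. Let $b=A(A^TA)^{-1}\mathbf 1$. For small $\varepsilon_0$ the stated bounds hold, and
$$F(x)-F(0)=\frac\varepsilon2x^TWx+\sum_i\varphi(x_i),\qquad\varphi(t)=g(t)-t+\frac\rho2t^2 .$$
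By Lemma 2.1, for $t>0$ we have $0\le\varphi''(t)\le Mt$ and $0\le\varphi'(t)\le Mt^2/2$. For $t<0$ we have $\varphi'(t)\le-1+\rho t$.

*Suppose there is no independent set of size $k$.* The Motzkin–Straus theorem [16] states that $x^T(I+G)x\ge\|x\|_1^2/\alpha$ for $x\ge0$, where $\alpha$ is the independence number. Hence $x^TWx\ge\|x\|^2/(2N)$ for $x\ge0$. Splitting a general $x$ into positive and negative parts gives
$$x^TWx\ge\frac{\|x^+\|^2}{4N}-18N^5\|x^-\|^2 .$$
If $18\varepsilon_0<\rho$, then for $x\ne0$,
$$\frac{d}{dt}F(tx)\Big|_{t=1}\ge\frac{\varepsilon\|x^+\|^2}{4N}+(\rho-18\varepsilon_0)\|x^-\|^2>0 .$$
So $0$ is the only local minimizer.

*Suppose there is an independent set $T$ of size $k$.* Then
$$F(t\mathbf 1_T)-F(0)\le-\varepsilon kt^2/4+kMt^3/6<0$$
for small $t>0$. So $0$ is not a local minimizer. Assume that $x\ne0$ is one, with $\|x\|<\varepsilon/M$. On its support $S$,
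$$\varepsilon(Wx)_i+\varphi'(x_i)=0.\tag{6}$$
Since $|\varepsilon(Wx)_i|<1$, no entry of $x$ is negative. If $i,j\in S$ were adjacent, the second derivative of $F$ along $e_i-e_j$ would be at most $-\varepsilon(2k-1)+2M\|x\|<0$. So $S$ is independent, and $W_{SS}=(k-\frac12)I-\mathbf 1\mathbf 1^T$.

All eigenvalues of $W_{SS}$ have modulus at least $1/2$. Equation (6) then gives $\varepsilon\|x\|/2\le M\|x\|^2/2$, a contradiction. Thus every local minimizer has norm at least $\varepsilon/M$. At least one exists, because $A^TA\succ0$.

The norm of a point within $\varepsilon/(3M)$ of a local minimizer distinguishes the two cases. □

## 5. RELATION TO PRIOR WORK

The functional and iteration (1) are due to Voronin and Chartrand [1], whose sketch of a convergence proof appeals to third-order properties of $g$. Lemma 2.2 is a use of such properties. Woodworth and Chartrand [2] computed the derivative of $g$ and studied convergence to stationary points, which is also the conclusion of the general theory in [3]. Damped proximal methods avoid active strict saddles from almost every starting point [4], but this gives no bound on the running time.

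For $\ell_p$ and related penalties, the methods of [5, 6] reach approximate first- or second-order conditions at a cost that is a power of the inverse tolerance. Geometric rates are known under sparse eigenvalue or restricted strong convexity assumptions [7, 8]. For general composite problems, deterministic first-order methods need $\Omega(\beta^{-2})$ oracle calls [9], and computing stationary points of quadratic programs is CLS-complete [10]. We know of no earlier bound polynomial in $\log(1/\beta)$ for local minimizers of the $p$-thresholding functional under a column norm condition alone.

Several ingredients have precedents. Hu, Li, Meng and Yang [11] proved that local minimizers of $\ell_p$-regularized least squares satisfy the second-order sufficient condition, which parallels the first part of Theorem 2.3. Ahmadi and Zhang [12] found local minimizers of cubic polynomials by using the convexity of the region where the Hessian is positive semidefinite. Lemma 2.2(i) is an analogue for separable penalties. Paying for removals out of the gain from insertions comes from forward-backward greedy methods [13], and escaping along negative curvature is standard [14]. Our additions are the descent to the boundary in Lemma 2.2(ii), its combination with the proximal bisection, and the resulting complexity bounds. The reduction in Sec. 4 follows the copositivity arguments of [17, 18], with a regularization of the Motzkin–Straus program in the manner of [19].

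The results have limits. The running times in Theorems 3.2 and 3.4 are polynomial in $\|b\|/\lambda$, not in its logarithm. We have not analyzed rounding errors or run experiments, and we do not claim that the minimizer found is global or equals the true signal. Theorem 4.1 concerns local minimizers only, since $0$ is a fixed point of (1) in its instances. For $0\le p<1$ the two regimes meet at $\mu=\rho$, a value we do not treat. For $p<0$, the range $\rho_*\le\mu\le\rho$ remains open.
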